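# Designed versus Random Features at Polynomial Width in the Student-Teacher Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer student with $K$ frozen unit-norm neurons learns a uniformly random teacher neuron with the same activation from $N$-dimensional Gaussian inputs. With random frozen weights, its error drops in steps at the widths $K\sim\beta\binom N\ell$, and each step follows the Marčenko–Pastur law. We ask how much any teacher-independent choice of the frozen weights can improve on this as $N\to\infty$. Under a parity condition on the activation, met by the error function at odd $\ell$ and by the ReLU at even $\ell$, we prove a lower bound on the whole learning curve of every frozen layer. Layers built from error-correcting codes attain it along the mean training path, at all positive times. They do so for every $\beta$ when $\ell=2$, for $\beta\ge3/2$ when $\ell=3$, and for $\beta\ge\ell!$ when $\ell\ge4$. For smaller $\beta$ the exact optimum remains open. For all $\ell$ and $\beta$, however, the final error of random features is strictly suboptimal, and under the parity condition no design saves a factor of two in width.

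## 1 Introduction

Wide neural networks can learn while their hidden weights barely move. The simplest model of this situation freezes the first layer and trains the readout alone (Rahimi & Recht, 2007). Since the frozen weights are usually drawn independently, the resulting error mixes two losses. One comes from freezing the weights, and the other from choosing them at random.

Worschech & Rosenow (2023) analyzed this model for a single teacher neuron. They derived differential equations for the mean path of online learning and computed the final error at widths $K=\beta N$ from the Marčenko–Pastur law. For large $\beta$ it saturates at $\frac16-\frac1{2\pi}$ for the error function and at $\frac18-\frac1{4\pi}$ for the ReLU. A dimension count shows that no frozen layer descends below these plateaus until $K$ is of order $N^3$ and $N^2$, respectively. It does not show how steep the descent can be.

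In this paper, we optimize the descent over all frozen layers that do not depend on the teacher. For the ReLU at quadratic width, the answer is complete. If $K\sim\beta N^2/2$ and the readout starts at zero, the smallest error on the mean path at time $\alpha>0$ and learning rate $\eta$ converges to

$$
\frac1{8\pi}\left[\pi-2-\frac{\beta}{\omega}\left(1-e^{-\eta\alpha\omega/(2\pi)}\right)\right],\qquad \omega=\max(1,\beta)+\pi-3. \tag{1}
$$

One sequence of layers, assembled from Kerdock codes, is optimal at all these times. At $\beta=1$ its final error is $0.0106$. Random features reach $0.0181$ and need $1.88$ times as many neurons to catch up.

Equation (1) is a case of two general results: a lower bound under a parity condition (Theorem 1), and a matching construction for $\ell\le2$ or sufficiently large $\beta$ (Theorem 2). Theorem 3 compares the optimal final error with that of random features for every $\ell$ and $\beta$.

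## 2 Related work

Ghorbani et al. (2021) showed that random features learn one further polynomial degree whenever the width passes a power of $N$. Hu et al. (2024) found the shape of these steps for spherical inputs. The underlying Marčenko–Pastur law for kernel matrices is due to Misiakiewicz (2022), Lu & Yau (2022) and Xiao et al. (2022). These works treat independent weights or samples. Lower bounds based on dimension, as in Yehudai & Shamir (2019) and Kamath et al. (2020), apply to much more general features. In our setting a dimension count bounds the learned fraction of a step by $\min(1,\beta)$, which is strictly weaker than Theorem 1.

The closest earlier result concerns autoencoders. For odd activations, Shevchenko et al. (2023) determined how well a Gaussian vector can be reconstructed linearly from $\beta N$ unit-norm neurons. This is the case $\ell=1$, $\alpha=\infty$ of our problem. Their optimum is the function $F_*$ below, and our inequality (6) is the degree-$\ell$ version of their bound, which for $\beta>1$ uses an inequality of Khare (2021). They attain it with randomly rotated tight frames. That method is unavailable for $\ell\ge2$, because the frame must then consist of tensor powers $J_i^{\otimes\ell}$, which a generic rotation does not preserve. Our contributions are the attainment at higher degrees, the extension to all training times, and the comparison with random features at every step.

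Orthogonal and quadrature features have been used to approximate kernels (Yu et al., 2016; Dao et al., 2017), and orthogonal arrays are a known source of cubature rules (Victoir, 2004; Kuperberg, 2006). We borrow the idea of placing a small array on each block of a set system from Victoir (2004) and Fickus et al. (2012), and we use the polynomial blocks of Nisan & Wigderson (1994). We also use a theorem of Kunisky (2023) on random subsets of tight frames, conjectured by Haikin et al. (2017).

## 3 Setup

The input is $\xi\sim\mathcal N(0,I_N)$, and inner products and norms of functions refer to this distribution. A *layer* $J$ consists of unit vectors $J_1,\dots,J_K\in\mathbb R^N$ with overlaps $Q_{ij}=J_i\cdot J_j$. The student and the teacher are

$$
\sigma_c=\sum_{i=1}^Kc_ig_i,\qquad g_i=g(J_i\cdot\xi),\qquad \zeta=g(B\cdot\xi),
$$

where $B$ is uniform on the unit sphere and independent of $J$.

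The activation is square integrable, with expansion $g=\sum_m\mu_mh_m$ in orthonormal Hermite polynomials. With $a_m=\mu_m^2$, the correlations of the hidden units are

$$
\tilde Q_{ij}=\langle g_i,g_j\rangle=\sum_ma_mQ_{ij}^m,\qquad \tilde R_i=\langle g_i,\zeta\rangle .
$$

Online learning makes one gradient step of size $\eta/K$ on $\frac12(\zeta-\sigma_c)^2$ for each fresh input, and $p$ steps correspond to the time $\alpha=p/K$. Following Worschech & Rosenow (2023), we study the mean path

$$
\frac{dc}{d\alpha}=-\eta\,(\tilde Qc-\tilde R), \tag{2}
$$

which we start at $c(0)=0$. Its generalization error is $\epsilon_g(\alpha;J)=\frac12\mathbb E_B\|\zeta-\sigma_{c(\alpha)}\|^2$. The limit $\epsilon_g(\infty;J)$ is the error of the best readout.

Throughout, $g$, $\eta>0$ and a degree $\ell\ge1$ are fixed, $N\to\infty$, and

$$
a_\ell>0,\qquad \kappa=\frac1{a_\ell}\sum_{m>\ell}a_m>0,\qquad \frac K{D_N}\to\beta\in(0,\infty),\qquad D_N=\binom N\ell .
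$$

A student that has learned all lower degrees and a fraction $F$ of degree $\ell$ has the error

$$
\mathcal E(F)=\frac{a_\ell}2\,(1+\kappa-F).
$$

Where stated, we also assume the parity condition

$$
a_{\ell+1}=a_{\ell+3}=a_{\ell+5}=\dots=0. \tag{P}
$$

It holds at odd $\ell$ for odd activations. It holds at even $\ell$ whenever $g(x)-g(-x)$ is linear, as for the ReLU, softplus and GELU. For the ReLU at $\ell=2$ we have $a_2=1/(4\pi)$ and $\kappa=\pi-3$. For $\operatorname{erf}(x/\sqrt2)$ at $\ell=3$ we have $a_3=1/(24\pi)$ and $\kappa=8\pi-25$. In both cases $\mathcal E(0)$ is the plateau quoted in the introduction.

## 4 Dynamics of an Arbitrary Frozen Layer

We first express the error through one measure for each degree. Define the operator $Tf=\sum_i\langle g_i,f\rangle g_i$. Equation (2) gives $\zeta-\sigma_{c(\alpha)}=e^{-\eta\alpha T}\zeta$, so the error has the form

$$
\epsilon[\varphi]=\tfrac12\mathbb E_B\langle\zeta,(1-\varphi(T))\zeta\rangle,\qquad \varphi:[0,\infty)\to[0,1],\quad\varphi(0)=0. \tag{3}
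$$

Here $\varphi(\lambda)=1-e^{-2\eta\alpha\lambda}$, which becomes $\mathbf 1_{\lambda>0}$ at $\alpha=\infty$.

For $S\subseteq\{1,\dots,N\}$ write $\xi_S=\prod_{a\in S}\xi_a$, and likewise $B_S$. The monomials $\xi_S$ are orthonormal. With $P_\lambda$ denoting the eigenprojections of $T$, define probability measures on $[0,\infty)$ by

$$
\rho_m(\{\lambda\})=\binom Nm^{-1}\sum_{|S|=m}\|P_\lambda\xi_S\|^2 .
$$

The projection of the teacher onto the span of the monomials is $\zeta^0=\sum_S\mu_{|S|}\sqrt{|S|!}\,B_S\,\xi_S$. We have $\mathbb E B_SB_{S'}=0$ for $S\ne S'$, and for $|S|=m$,

$$
\pi_m:=m!\binom Nm\mathbb E B_S^2=\prod_{j<m}\frac{N-j}{N+2j}.
$$

Set $\pi_m=0$ for $m>N$. Since $\pi_m\to1$ for each fixed $m$, dominated convergence gives $\mathbb E_B\|\zeta-\zeta^0\|^2=\sum_ma_m(1-\pi_m)\to0$. The operator $1-\varphi(T)$ is a contraction independent of $B$. Replacing $\zeta$ by $\zeta^0$ in (3) therefore yields

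$$
2\epsilon[\varphi]=\sum_{m\le N}a_m\pi_m\int(1-\varphi)\,d\rho_m+o(1).
$$

As $T$ has rank at most $K$, Bessel's inequality gives $\rho_m((0,\infty))\le K/\binom Nm$. This vanishes for each fixed $m>\ell$. Hence, uniformly in $J$ and $\varphi$,

$$
\epsilon[\varphi]=\mathcal E\Big(\int\varphi\,d\rho_\ell\Big)+\frac12\sum_{j<\ell}a_j\int(1-\varphi)\,d\rho_j+o(1). \tag{4}
$$

Next, we derive two constraints on $\rho_\ell$. The first follows from Bessel's inequality:

$$
\int\lambda\,d\rho_\ell=\frac1{D_N}\sum_i\sum_{|S|=\ell}\langle g_i,\xi_S\rangle^2\le\frac{a_\ell K}{D_N}. \tag{5}
$$

For the second, assume (P). Extend the monomials of degree $\ell$ to an orthonormal basis $f_1,\dots,f_{D'}$ of the Hermite space of degree $\ell$, where $D'=\binom{N+\ell-1}\ell=D_N+O(N^{\ell-1})$. Let $u_i\in\mathbb R^{D'}$ be the coordinate vector of $h_\ell(J_i\cdot\xi)$, so that $u_i\cdot u_j=Q_{ij}^\ell$.

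Let $\Pi$ be the orthogonal projection onto the span of the $g_i$. Choose $y_i\in\mathbb R^{D'}$ with $\Pi f_s=\mu_\ell^{-1}\sum_i(y_i)_s\,g_i$. The quantity $\tau=\sum_s\langle f_s,\Pi f_s\rangle=\sum_s\|\Pi f_s\|^2$ then has the two expressions

$$
\tau=\sum_iy_i\cdot u_i=\sum_m\frac{a_m}{a_\ell}\sum_{i,j}(y_i\cdot y_j)\,Q_{ij}^m .
$$

Each inner sum is nonnegative. For $m=\ell+2t$, it is the squared Frobenius norm of the square matrix

$$
M_t=\sum_i\big(y_i\otimes J_i^{\otimes t}\big)\big(u_i\otimes J_i^{\otimes t}\big)^T .
$$

Every $M_t$ has trace $\tau$ and rank at most $K$, and $M_0$ also has rank at most $D'$. From $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ and (P), we get $\tau\ge\tau^2\left[1/\min(K,D')+\kappa/K\right]$. Thus

$$
D_N\,\rho_\ell((0,\infty))\le\tau\le\frac K{\max(1,K/D')+\kappa}. \tag{6}
$$

We now set

$$
F_*=\frac\beta{\max(1,\beta)+\kappa},\qquad \lambda_*=a_\ell\,[\max(1,\beta)+\kappa],
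$$

so that $F_*\lambda_*=a_\ell\beta$. Suppose that $\varphi$ is concave and nondecreasing. A supporting line $A+A'\lambda$ at $\lambda_*$ then has $0\le A\le1$ and $0\le A'\le1/\lambda_*$. By (5) and (6), uniformly in $J$ and $\varphi$,

$$
\int\varphi\,d\rho_\ell\le\int_{\lambda>0}(A+A'\lambda)\,d\rho_\ell\le F_*\,\varphi(\lambda_*)+o(1). \tag{7}
$$

**Theorem 1.** *Assume (P). Uniformly over all layers $J$ and all $\alpha\in[0,\infty]$,*

$$
\epsilon_g(\alpha;J)\ge\epsilon_*(\alpha)-o(1),\qquad \epsilon_*(\alpha):=\mathcal E\big(F_*\,(1-e^{-2\eta\alpha\lambda_*})\big).
$$

*If $\eta\sum_ma_m\le1$, the same bound with $\alpha=p/K$ holds for the expected error after $p$ steps of online learning, from any zero-mean initial readout independent of the layer, the teacher and the inputs.*

*Proof.* The first claim follows from (4) and (7). For the second, $\operatorname{tr}T=K\sum_ma_m$ gives $0\preceq\eta T/K\preceq1$. Averaged over the inputs and the initialization, the residual after $p$ steps is $(1-\eta T/K)^p\zeta$. By Jensen's inequality, the expected error is at least $\epsilon[\varphi]$ with $\varphi(\lambda)=1-(1-\eta\lambda/K)_+^{2p}$. This function is concave and nondecreasing, and $\varphi(\lambda_*)=1-e^{-2\eta\lambda_*p/K}+o(1)$ uniformly in $p$. Apply (4) and (7) again. ∎

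Condition (P) cannot be dropped. For $g=h_2+h_3$ and $\ell=2$, a pair $\pm J_i$ isolates $h_2(J_i\cdot\xi)$. A suitable set of $D'$ pairs therefore learns all of degree two at $\beta=2$, where $F_*=2/3$.

## 5 Asymptotic Generalization Error of Incoherent Layers

To evaluate particular layers, we use for $r\ge0$ the quantity

$$
\Gamma_{m,r}=\int_{\lambda>0}\frac\lambda{\lambda+r}\,d\rho_m=\binom Nm^{-1}\sum_{|S|=m}\sup_c\Big[2\langle\xi_S,\sigma_c\rangle-\|\sigma_c\|^2-r|c|^2\Big]. \tag{8}
$$

The second form is the usual ridge regression identity. It shows that $\Gamma_{m,r}$ cannot decrease when neurons are added. The value $\Gamma_{\ell,0}$ is the fraction of degree $\ell$ learned at $\alpha=\infty$.

When all overlaps are small, the higher degrees act as an additional ridge. Appendix A.1 proves this familiar effect in the deterministic form that we need.

**Lemma 1.** *Consider layers in dimensions $k\to\infty$ with $L=O(k^\ell)$ neurons and $\max_{i\ne j}|Q_{ij}|=O(k^{-1/2}\log k)$. Let $V$ be the $L\times D_k$ matrix with entries $V_{iS}=\sqrt{\ell!}\prod_{a\in S}J_{ia}$, and let $G=VV^T$. For fixed $r\ge0$ and $s=\kappa+r/a_\ell$,*

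$$
\Gamma_{\ell,r}=\frac1{D_k}\operatorname{tr}\big[G(G+s)^{-1}\big]+o(1).
$$

As a benchmark, we recover the known curve for independent uniform weights. The overlap condition holds with probability tending to one, since $\Pr(|Q_{12}|>t)\le2e^{-Nt^2/2}$.

Let $C_\ell$ be the degree-$\ell$ Gegenbauer polynomial of the sphere, normalized by $C_\ell(1)=1$. The spectral distribution of the matrix $(C_\ell(Q_{ij}))$ converges in probability to the Marčenko–Pastur law $\nu_\beta$ with ratio $\beta$ and mean one (Misiakiewicz, 2022; Lu & Yau, 2022). The leading coefficient of $C_\ell$ tends to one. Up to this factor, the matrix differs from $G$ by a matrix of rank $O(N^{\ell-1})$. Consequently,

$$
\Gamma_{\ell,r}\to\beta\int\frac x{x+s}\,d\nu_\beta(x), \tag{9}
$$

which is the smaller root $F$ of $(\beta-F)(1-F)=sF$. At $r=0$ it equals

$$
F_{\rm MP}(\beta)=\tfrac12\Big[\beta+1+\kappa-\sqrt{(\beta+1+\kappa)^2-4\beta}\Big].
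$$

The lower degrees are learned completely. For $1\le j<\ell$ with $a_j>0$, apply (9) at degree $j$ to the first $t\binom Nj$ neurons and let $t\to\infty$. If $a_0>0$, any $t$ neurons with vanishing mutual overlaps and readout weights $1/(t\mu_0)$ give

$$
\Gamma_{0,r}\ge1-\frac{r+\sum_{m\ge1}a_m}{t\,a_0}-o(1). \tag{10}
$$

By (4), the final error of random features thus converges in probability to $\mathcal E(F_{\rm MP})$. For the error function and $\ell=1$, this is the formula of Worschech & Rosenow (2023).

The transforms (9), taken over all $r>0$, also determine the limit of $\rho_\ell$. On $(0,\infty)$ it is the image of $\beta x(x+\kappa)^{-1}d\nu_\beta(x)$ under $x\mapsto a_\ell(x+\kappa)$. Random features therefore relax through a band of modes whose lower edge is $a_\ell[\kappa+(1-\sqrt\beta)^2]$.

## 6 Optimal Learning Scenario

Lemma 1 suggests making all nonzero eigenvalues of $G$ equal. Put

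$$
\beta_1=\beta_2=1,\qquad\beta_3=\tfrac32,\qquad\beta_\ell=\ell!\quad(\ell\ge4).
$$

For each $\ell$ and infinitely many $n$, there is an $L\times n$ array of signs with three properties:

1. The entrywise product of any nonempty set of at most $2\ell$ columns sums to zero.
2. Distinct rows have inner products of absolute value $O(\sqrt n)$.
3. $L/D_n\to\beta_\ell$.

These arrays come from Kerdock codes for $\ell=2$, Delsarte–Goethals codes for $\ell=3$, and dual BCH codes otherwise. Appendix A.2 lists their parameters.

Given $\beta\ge\beta_\ell$, keep a uniformly random set of $k=\lfloor(\beta_\ell/\beta)^{1/\ell}n\rfloor$ columns. The rows, divided by $\sqrt k$, form a layer with $L/D_k\to\beta$. By Hoeffding's inequality for sampling without replacement, a given overlap changes by more than $k^{-1/2}\log k$ with probability at most $2e^{-(\log k)^2/2}$. There are polynomially many pairs of rows, so some choice of columns satisfies the hypothesis of Lemma 1.

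Property 1 gives $V^TV=\ell!\,Lk^{-\ell}I=(\beta+o(1))I$. Hence

$$
\Gamma_{\ell,r}\to\frac\beta{\beta+\kappa+r/a_\ell}\qquad(\beta\ge\beta_\ell). \tag{11}
$$

These layers exist only in a sparse set of dimensions. The next lemma transfers them to all dimensions and to smaller widths, and it takes care of the lower degrees.

**Lemma 2.** *Fix $r\ge0$ and $\beta'\ge\beta$. Suppose that, along some sequence of dimensions $k\to\infty$, there are layers $J^{(k)}$ with $L_k\sim\beta'D_k$ neurons and $\liminf\Gamma_{\ell,r}\ge f$. Then, for any $K\sim\beta D_N$, there are layers with $K$ neurons in all large dimensions $N$ such that*

*(a) $\liminf\Gamma_{\ell,r}\ge f\beta/\beta'$;*

*(b) $\rho_j([0,t])\to0$ for every fixed $t$ and every $j<\ell$ with $a_j>0$.*

*Proof.* Fix $k$, and let $q$ be the largest prime not exceeding $N/k$. Then $q\sim N/k$, and $q>k$ for large $N$. Label $kq$ input coordinates by $\{1,\dots,k\}\times\mathbb F_q$. Each polynomial $P$ of degree less than $\ell$ over $\mathbb F_q$ defines a block $\{(a,P(a)):1\le a\le k\}$. Any two of these $q^\ell$ blocks share fewer than $\ell$ coordinates, so no $\ell$-set lies in two blocks.

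Place a copy of $J^{(k)}$ on each of $\min(q^\ell,\lfloor K/L_k\rfloor)$ blocks, and choose any remaining neurons arbitrarily. For a set $S$ inside an occupied block, restrict the supremum in (8) to the neurons of that block. All other suprema are nonnegative. This gives

$$
\liminf_{N\to\infty}\Gamma_{\ell,r}\ge\min\Big(\frac{\ell!\,D_k}{k^\ell},\frac{\beta D_k}{L_k}\Big)\,\Gamma_{\ell,r}(J^{(k)}).
$$

The minimum tends to $\beta/\beta'$ as $k\to\infty$. Letting $k$ grow sufficiently slowly with $N$ proves (a).

To obtain (b) as well, fix an integer $t$. For $1\le j<\ell$ with $a_j>0$, use (11) and part (a) at degree $j$ with a large width ratio. For large $N$, this gives $O_t(N^j)$ neurons with $\Gamma_{j,t}\ge1-1/t$. For $j=0$, (10) gives the same conclusion with $O_t(1)$ coordinate vectors. Any layer containing all these neurons has $\rho_j([0,t])\le2(1-\Gamma_{j,t})\le2/t$. Let $t$ grow so slowly that they number $o(N^\ell)$, and apply (a) with the rest of the $K$ neurons. ∎

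Lemma 2 controls only one transform of $\rho_\ell$. Together with the constraints of Section 4, this determines the entire measure.

**Theorem 2.** *Assume (P), and let either $\ell\le2$ or $\beta\ge\beta_\ell$. There is a sequence of layers such that, for every $\alpha_0>0$,*

$$
\sup_{\alpha_0\le\alpha\le\infty}\big|\epsilon_g(\alpha;J)-\epsilon_*(\alpha)\big|\to0 .
$$

*In particular, $\inf_J\epsilon_g(\alpha;J)\to\epsilon_*(\alpha)$ for every $\alpha\in(0,\infty]$.*

*Proof.* Apply Lemma 2 to the layers of (11), with $r=1$ and $\beta'=\max(1,\beta)\ge\beta_\ell$. For $\varphi(\lambda)=\lambda/(\lambda+1)$, we obtain

$$
\liminf\int\varphi\,d\rho_\ell\ge\frac\beta{\max(1,\beta)+\kappa+1/a_\ell}=F_*\,\varphi(\lambda_*).
$$

Both inequalities in (7) are therefore asymptotically equalities. The gap between $\varphi$ and its tangent at $\lambda_*$ must then satisfy

$$
\int_{\lambda>0}\frac{(\lambda-\lambda_*)^2}{(\lambda_*+1)^2(\lambda+1)}\,d\rho_\ell\to0 .
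$$

Thus the mass of $\rho_\ell$ on $(0,\infty)$ concentrates at $\lambda_*$. This mass tends to $F_*$, because $\int\varphi\,d\rho_\ell\to F_*\varphi(\lambda_*)$.

The functions $1-e^{-2\eta\alpha\lambda}$, $0\le\alpha\le\infty$, are uniformly bounded and equicontinuous at $\lambda_*$. The first term of (4) hence converges to $\epsilon_*(\alpha)$ uniformly. By Lemma 2(b), the second term vanishes uniformly for $\alpha\ge\alpha_0$. The last claim follows from Theorem 1. ∎

For the ReLU at $\ell=2$, this proves (1). It also shows that the optimal layer relaxes at a single rate. At $\beta=1$, that rate is $(\pi-2)/(\pi-3)\approx8$ times the lower edge of the band of random features.

It remains to consider $\ell\ge3$ and $\beta<\beta_\ell$. Here we keep a random fraction of the rows of the array. For $\beta<\beta_\ell$, let $F^\dagger(\beta)$ be the smaller root of

$$
(\beta-F)(1-F)=\kappa F\,(1-F/\beta_\ell). \tag{12}
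$$

The roots are real, since the difference of the two sides changes sign between $0$ and $\min(1,\beta)$. For $\beta\ge\beta_\ell$, set $F^\dagger=F_*$. If $\ell\le2$, then $F^\dagger=F_*$ for all $\beta$.

**Theorem 3.** *For every $\ell$ and $\beta$, with or without (P), $\inf_J\epsilon_g(\infty;J)$ converges to a limit $\mathcal E(F_{\rm opt}(\beta))$, and*

$$
F_{\rm opt}(\beta)\ge F^\dagger(\beta)>F_{\rm MP}(\beta).
$$

*Under (P), moreover,*

$$
F_{\rm opt}(\beta)\le F_*(\beta)\le F_{\rm MP}\Big(\frac{2+\kappa}{1+\kappa}\,\beta\Big),
$$

*and the last inequality is an equality at $\beta=1$.*

*Proof.* Put $F_{\rm opt}=\limsup_N\sup_J\Gamma_{\ell,0}$. By (4), the lower limit of the optimal error is at least $\mathcal E(F_{\rm opt})$. Lemma 2, applied with $r=0$ and $\beta'=\beta$ to a subsequence of near-maximizers, gives the matching upper limit. It also shows that $F_{\rm opt}$ depends on the sequence $K$ only through $\beta$.

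The bound $F_{\rm opt}\ge F^\dagger$ follows from (11) and Lemma 2 if $\ell\le2$ or $\beta\ge\beta_\ell$. Appendix A.3 proves the remaining case. Under (P), (6) gives $F_{\rm opt}\le F_*$.

For $\beta<\beta_\ell$, the difference of the two sides of (12) is

$$
[(\beta-F)(1-F)-\kappa F]+\kappa F^2/\beta_\ell .
$$

This is positive for all $F\le F_{\rm MP}$, so $F^\dagger>F_{\rm MP}$.

Finally, the increasing functions $F_{\rm MP}$ and $F_*$ have the inverses

$$
\beta_{\rm MP}(F)=F+\frac{\kappa F}{1-F},\qquad\beta_*(F)=\max\Big\{(1+\kappa)F,\ \frac{\kappa F}{1-F}\Big\}.
$$

Their ratio $\beta_{\rm MP}/\beta_*$ exceeds one on $(0,1)$, which gives $F^\dagger>F_{\rm MP}$ for $\beta\ge\beta_\ell$. The ratio increases up to $F=1/(1+\kappa)$, where $\beta_*=1$, and decreases afterwards. Its maximum is $(2+\kappa)/(1+\kappa)$. ∎

The table evaluates the limits at two points where the optimum is exact. The last column is the factor by which a random layer must be wider to reach the optimal error.

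| Activation | Width | Plateau $\mathcal E(0)$ | Random layer | Optimal layer | Width factor |
|---|---|---|---|---|---|
| ReLU | $N^2/2$ | 0.0454 | 0.0181 | 0.0106 | 1.88 |
| erf | $N^3/4$ | 0.00751 | 0.00198 | 0.00142 | 1.61 |

## 7 Conclusion

We have separated the cost of freezing the first layer from the cost of drawing it at random. On every polynomial step, a designed layer has a strictly smaller final error than the Marčenko–Pastur value. Under the parity condition, the saving in width is at most $(2+\kappa)/(1+\kappa)<2$, and this factor is attained at the quadratic step. Under the same condition, we found the optimal mean-path learning curve for $\ell\le2$ and for $\beta\ge\beta_\ell$.

Two questions remain. For $\ell\ge3$ and $\beta<\beta_\ell$, we know only that $F^\dagger\le F_{\rm opt}\le F_*$ under (P). Also, our lower bound covers stochastic updates, whereas we have shown attainment only for the mean path, which ignores gradient noise.

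## Appendix

### A.1 Proof of Lemma 1

For a matrix $M\succeq G$ and a subspace $U\subseteq\mathbb R^L$, set

$$
H(M,U)=\sum_{|S|=\ell}\ \sup_{w\in U}\big[2(V^Tw)_S-w^TMw\big].
$$

Write $M-G=YY^T$. The supremum for $S$ is the squared length of the projection of the unit vector $(e_S,0)$ onto the subspace $\{(V^Tw,Y^Tw):w\in U\}$. These unit vectors are orthonormal, so

$$
H(M,U)\le D_k,\qquad0\le H(M,\mathbb R^L)-H(M,U)\le\operatorname{codim}U. \tag{13}
$$

Take $M=(\tilde Q+rI)/a_\ell$ and $M_0=G+sI$. Since $\langle g_i,\xi_S\rangle=\mu_\ell V_{iS}$, we have

$$
H(M,\mathbb R^L)=D_k\Gamma_{\ell,r},\qquad H(M_0,\mathbb R^L)=\operatorname{tr}[G(G+s)^{-1}].
$$

With $Q^{\circ m}$ denoting the entrywise power, $M=M_0+Z+W$, where

$$
Z=\sum_{m<\ell}\frac{a_m}{a_\ell}Q^{\circ m}+(Q^{\circ\ell}-G),\qquad W=\sum_{m>\ell}\frac{a_m}{a_\ell}(Q^{\circ m}-I).
$$

The matrix $Q^{\circ\ell}-G$ is the Gram matrix of the $O(k^{\ell-1})$ coordinates of the vectors $u_i$ that do not belong to monomials $\xi_S$. Hence $M\succeq Q^{\circ\ell}\succeq G$ and $\operatorname{rank}Z=O(k^{\ell-1})$. The overlap condition gives

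$$
\|W\|_F^2\le\kappa^2L^2\max_{i\ne j}|Q_{ij}|^{2\ell+2}=O\big(k^{\ell-1}(\log k)^{2\ell+2}\big)=o(D_k).
$$

Fix $\delta\in(0,1)$. Let $U$ be the intersection of $\ker Z$ with the span of the eigenvectors of $W$ whose eigenvalues lie in $[-\delta s,\delta s]$. Its codimension is at most $\operatorname{rank}Z+\|W\|_F^2/(\delta s)^2=o(D_k)$. As quadratic forms on $U$, we have $(1-\delta)M_0\preceq M\preceq(1+\delta)M_0$, and therefore

$$
\frac{H(M_0,U)}{1+\delta}\le H(M,U)\le\frac{H(M_0,U)}{1-\delta}.
$$

Apply (13) to both matrices, divide by $D_k$, and let $k\to\infty$ and then $\delta\to0$. ∎

### A.2 Parameters of the arrays

We use the following classical facts (MacWilliams & Sloane, 1977, Chapters 5, 9 and 15; Hammons et al., 1994). Write the words of a binary code as rows of signs. If the code has dual distance $d$, the array has strength $d-1$: in any $d-1$ columns, all sign patterns occur equally often. Strength $2\ell$ implies property 1.

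For large $m$, the dual of the primitive $\ell$-error-correcting BCH code has length $n=2^m-1$, size $L=2^{m\ell}$ and dual distance at least $2\ell+1$. By the Carlitz–Uchiyama bound, inner products of distinct rows are at most $(2\ell-2)2^{m/2}+1$ in absolute value. Here $L/D_n\to\ell!$.

For even $m\ge6$, the following codes have length $2^m$ and are closed under complementation.

| Code | Size | Minimum distance | Dual distance |
|---|---|---|---|
| Kerdock | $2^{2m}$ | $2^{m-1}-2^{m/2-1}$ | 6 |
| Delsarte–Goethals $DG(m,m/2-1)$ | $2^{3m-1}$ | $2^{m-1}-2^{m/2}$ | 8 |

Rows that are neither equal nor opposite thus have inner products of absolute value at most $2^{m/2+1}$. Keep the rows that begin with $+1$ and delete the first column. The resulting arrays have $n=2^m-1$ columns, strengths $4$ and $6$, and $L=2^{2m-1}$ and $2^{3m-2}$ rows. They satisfy property 2, and $L/D_n$ tends to $1$ and $3/2$, respectively.

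### A.3 Details on subsampled arrays

Let $\ell\ge3$ and $\beta<\beta_\ell$. We use the following case of Theorem 1.9 of Kunisky (2023).

*Let $b,\gamma\in(0,1)$. Let $P$ be a sequence of $L\times L$ orthogonal projections with $\max_{i,j}|P_{ij}-\gamma\delta_{ij}|\le L^{-1/2+o(1)}$, and let $X$ be diagonal with independent $\mathrm{Ber}(b)$ entries. Then the spectral distribution of $XPX$ converges in probability to the free multiplicative convolution $\nu=\mathrm{Ber}(b)\boxtimes\mathrm{Ber}(\gamma)$.*

The $S$-transform of $\mathrm{Ber}(b)$ is $(1+w)/(b+w)$. Hence $\psi(z)=\int\frac{zx}{1-zx}\,d\nu(x)$ satisfies

$$
\psi(1+\psi)=z(\psi+b)(\psi+\gamma) \tag{14}
$$

near $z=0$, and by analytic continuation for all $z<0$.

Take the full $L\times n$ array $(z_{ia})$ of Appendix A.2, and fix $0<\gamma<1/\beta_\ell$. Choose a uniformly random family $\mathcal S$ of $\lfloor\gamma L\rfloor$ distinct $\ell$-sets of columns, and put

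$$
P_{ij}=\frac1L\sum_{S\in\mathcal S}\prod_{a\in S}z_{ia}z_{ja}.
$$

By property 1, $P$ is an orthogonal projection. Its diagonal entries are $\gamma+O(1/L)$.

For $i\ne j$, the corresponding sum over all $\ell$-sets is the elementary symmetric polynomial of degree $\ell$ in the signs $z_{ia}z_{ja}$. Their first power sum is $O(\sqrt n)$ by property 2, and their other power sums are at most $n$ in absolute value. Newton's identities bound the polynomial by $O(n^{\ell/2})=O(\sqrt L)$. Hoeffding's inequality and a union bound now give a choice of $\mathcal S$ for which all off-diagonal entries of $P$ are $O(L^{-1/2}\log L)$. The theorem applies to this choice.

Keep each row independently with probability $b=\beta/\beta_\ell$. With probability tending to one, the normalized rows form a layer with $(\beta+o(1))D_n$ neurons, and Lemma 1 applies to it. Padded with zeros, its matrix $G$ dominates $\ell!\,Ln^{-\ell}XPX$, where $\ell!\,Ln^{-\ell}\to\beta_\ell$. By monotonicity of eigenvalues, suitable realizations satisfy

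$$
\liminf\Gamma_{\ell,0}\ge F_\gamma:=\beta_\ell\int\frac{\beta_\ell x}{\beta_\ell x+\kappa}\,d\nu(x)=-\beta_\ell\,\psi(-\beta_\ell/\kappa).
$$

Lemma 2 gives $F_{\rm opt}\ge F_\gamma$, and (14) becomes

$$
(\beta-F_\gamma)(\gamma\beta_\ell-F_\gamma)=\kappa F_\gamma\,(1-F_\gamma/\beta_\ell).
$$

The numbers $F_\gamma$ lie in $[0,1]$. As $\gamma\uparrow1/\beta_\ell$, each of their limit points is a root of (12), and so is at least $F^\dagger$. Therefore $F_{\rm opt}\ge F^\dagger$. ∎
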